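# Leave-One-Out Resampling and the Minimax Cost of Sequential Importance Sampling under a Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When importance ratios have $1/k$ finite moments, the index $k$ governs the sample size of importance sampling. We determine the corresponding cost of estimating the normalizing constant of a model with $T$ sequential steps, for algorithms that access the model only by simulating proposal steps and reading their weights. We assume that, at each step, the ratio of the smoothing distribution to the predictive distribution has a uniformly bounded moment of order $1/k$, with $0<k<1$. No mixing condition is imposed. For small relative error $\varepsilon$, the minimax number of draws is of order $(T/\varepsilon)^{\max(2,\,1/(1-k))}$. It is attained by a particle filter in which each family of particles is resampled against the mean weight of the *other* families, so that the population size varies. Every algorithm that fixes its sample sizes in advance needs $T^{1+1/(1-k)}$ draws in the worst case, up to logarithms, however it smooths, truncates, or resamples the weights. With finite variance, leave-one-out resampling thus reduces the worst-case cost from about $T^3$ to $T^2$.

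## 1 Introduction

Sequential importance sampling builds a draw one step at a time. Starting from a fixed $\theta_0$, we draw $\theta_t$ from a proposal kernel $g_t(\theta_{t-1},\cdot)$ and compute an incremental ratio $r_t(\theta_t)\ge0$. The state may record the whole path. The normalizing constants are
$$
Z_t=\mathrm E_g\Big[\prod_{u=1}^t r_u(\theta_u)\Big],\qquad Z_0=1,
$$
and we assume that they are positive and finite. The goal is to estimate $Z_T$, which in a state space model is the likelihood. The standard particle filter moves $S$ particles, resamples them multinomially in proportion to their ratios at every step, and multiplies the $T$ average ratios.

For a single step, Vehtari et al. (2024) relate the required sample size to the Pareto shape $k$ of the ratios, with the rule of thumb $10^{1/(1-k)}$. They stabilize the estimate by Pareto smoothed importance sampling (PSIS). They also suggest that smoothing and the $\hat k$ diagnostic could improve particle filters, and leave the analysis open. This raises two questions. What replaces the sample size rule when there are $T$ steps, and which modification of the filter attains it?

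In this paper, under a moment bound of order $1/k$ and with access to the model by simulation only, we

- show that the minimax number of draws for small relative error $\varepsilon$ is of order $(T/\varepsilon)^{\max(2,\,1/(1-k))}$;
- propose leave-one-out resampling, which attains this order without knowing $k$;
- show that algorithms with sample sizes fixed in advance are polynomially more expensive in the worst case, and that among them the standard filter already has the optimal exponent of $T$;
- give a model in which Pareto smoothing with the true tail parameters is polynomially more expensive than using the raw ratios.

## 2 Stabilizing a Particle Filter by Modifying the Normalization

### 2.1 The Ratios Whose Tails Matter

We write $\mu(\varphi)=\int\varphi\,d\mu$. The filtering and predictive distributions are
$$
p_t(\varphi)=\frac1{Z_t}\mathrm E_g\Big[\varphi(\theta_t)\prod_{u\le t}r_u\Big],\qquad q_t=p_{t-1}g_t .
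$$
The final target $P$ is the distribution of the path reweighted by $\prod_{u\le T}r_u/Z_T$. Its marginal at time $t$ is the smoothing distribution. The density of that marginal with respect to $q_t$ is the *look-ahead ratio*,
$$
\rho_t=\frac{Z_{t-1}}{Z_T}\,r_t\beta_t,\qquad \beta_t(\theta)=\mathrm E_g\Big[\prod_{u>t}r_u\ \Big|\ \theta_t=\theta\Big].
$$
For $0<k<1$ and $R>1$, let $\mathcal M_T(k,R)$ be the class of all models with
$$
q_t\big(\rho_t^{1/k}\big)\le R^{1/k},\qquad t=1,\dots,T. \tag{1}
$$
A generalized Pareto tail with shape $k_0$ has a finite moment of order $1/k$ whenever $k>k_0$.

These ratios are familiar from asymptotic theory. For bounded $r_t$ and fixed $T$, the relative variance of the standard estimate is asymptotically $S^{-1}\sum_t\{q_t(\rho_t^2)-1\}$ (Del Moral, 2004). With $k=1/2$, condition (1) says exactly that the terms of this sum are bounded. This suggests that $S$ proportional to $T$ is enough. Theorem 3 shows that the standard filter can instead need almost $T^2$ particles.

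### 2.2 Smoothing the Ratios Accumulates Bias

We first consider the model most favorable to a Pareto fit. Let the ratios be independent of the past, with $\Pr(r_t>x)=x^{-1/k}$ for $x\ge1$. Let $u$ be the $(M+1)$th largest of the $S$ ratios at one step, where $1\le M<S$. Above $u$ the ratios are exactly generalized Pareto, with shape $k$ and scale $ku$. With these true parameters, PSIS replaces the $j$th largest ratio, $j\le M$, by
$$
\min\Big(u\big(M/(j-\tfrac12)\big)^k,\ \text{largest raw ratio}\Big).
$$
Let $\hat Z^{\rm PSIS}$ be the product over time of the average smoothed ratios.

**Proposition 1.** *In this model, for every $0<k<1$,*
$$
\mathrm E\,\hat Z^{\rm PSIS}/Z_T\le\exp\big(-(2^{-k}-1+k)\,T S^{k-1}\big).
$$
*If $S=\lceil T^b\rceil$ with $\max(1,k/(1-k))<b<1/(1-k)$, then $\hat Z^{\rm PSIS}/Z_T\to0$ in probability as $T\to\infty$, whereas the standard estimate divided by $Z_T$ tends to $1$.*

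The proof is in Appendix D. A bias that is small enough for one importance sampling estimate is incurred here $T$ times. We therefore leave the ratios unchanged.

### 2.3 Our Proposal: Leave-One-Out Resampling

After standard resampling, every particle carries the current mean weight. If one family of particles becomes very heavy, it inflates this mean. Each of its descendants then carries too much weight, and the family is explored too coarsely. Vehtari et al. (2024) observe a related effect in the truncation rule of Ionides (2008), where a single extreme ratio raises the truncation level.

We remove this feedback by leaving each family out of its own normalization.

> **Algorithm 1: Leave-one-out resampling.**
>
> **Input:** number of families $S\ge2$, and a budget of $n$ draws.
>
> Start each family with one particle at $\theta_0$, of weight $1$. For $t=1,\dots,T$:
>
> 1. If moving all particles would exceed the budget, abandon the run. Otherwise move them independently by $g_t$ and multiply their weights by $r_t$.
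> 2. Let $W_t^i$ be the total weight of family $i$, and set $V_t^i=\frac1{S-1}\sum_{j\ne i}W_t^j$.
> 3. If $t<T$ and fewer than two families have positive weight, abandon the run.
> 4. If $t<T$, replace each particle of weight $w$ in family $i$ by $\lfloor w/V_t^i+U\rfloor$ copies. Each copy has weight $V_t^i$ and stays in family $i$. Use an independent $U\sim\text{uniform}(0,1)$ for each particle.
>
> **Output:** $\hat Z(h)=S^{-1}\sum w\,h(\theta_T)$, summed over the final particles, and $\hat Z=\hat Z(1)$.

When no family carries a large share of the weight, the expected population is close to $S$. When one family dominates, the population grows, possibly by a large factor. We will show that these episodes are affordable, and that an optimal algorithm has to allow them.

## 3 Using $k$ to Determine the Cost

An *algorithm* initially holds $\theta_0$. In one *draw*, it selects a state that it holds at some time $t-1$, and receives a new $\theta_t\sim g_t(\theta_{t-1},\cdot)$ together with $r_t(\theta_t)$. Draws may be chosen adaptively and in any order, including returns to earlier times. Other computation and randomization are free, but the algorithm has no other access to the model.

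An algorithm is *$(\varepsilon,\delta)$-accurate* if $\Pr(|\hat Z/Z_T-1|>\varepsilon)\le\delta$ for every model in $\mathcal M_T(k,R)$.

### 3.1 Leave-One-Out Resampling Has the Optimal Order

**Theorem 2.** *Fix $0<k<1$ and $R>1$, and let $\gamma=\max(2,1/(1-k))$. There are positive constants $c,C,\varepsilon_0$, depending only on $k$ and $R$, with the following property. For all $T\ge1$, $0<\varepsilon\le\varepsilon_0$, and $0<\delta\le1/5$, the smallest number of draws $n^*$ with which an algorithm can be $(\varepsilon,\delta)$-accurate satisfies*
$$
c\,(T/\varepsilon)^{\gamma}\log(1/\delta)\ \le\ n^*\ \le\ C\,(T/\varepsilon)^{\gamma}\log(1/\delta).
$$
*The upper bound is attained by repeated runs of Algorithm 1, whose settings depend only on $T$, $\delta$, and the total budget.*

The proof is in Appendix B. For $k\ge1/2$, the total cost has the form of the rule $10^{1/(1-k)}$, with $10$ replaced by $T/\varepsilon$. The lower bound uses independent steps. Under (1), arbitrary dependence between the steps therefore costs only a constant factor.

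### 3.2 No Fixed Schedule Has the Optimal Order

An algorithm is *scheduled* if there are numbers $S_1,\dots,S_T$, fixed in advance, such that it makes at most $S_t$ draws from $g_t$. Its cost is $\sum_tS_t$. This covers filters with a fixed number of particles and any weight transformation, any resampling scheme, and any rule for when to resample, including rules based on $\hat k$.

**Theorem 3.** *Fix $0<k<1$, $R>1$, and $\varepsilon>0$ sufficiently small in terms of $k$ and $R$. There are $c,C>0$, depending on these three numbers, such that for all large $T$ the smallest cost $n^*_{\rm sch}$ of an $(\varepsilon,1/5)$-accurate scheduled algorithm satisfies*
$$
c\,(T/\log^2T)^{1+1/(1-k)}\ \le\ n^*_{\rm sch}\ \le\ C\,T^{1+1/(1-k)}.
$$
*The standard particle filter attains the upper bound. The lower bound holds even for models with four states and incremental ratios in $\{1/2,1,2\}$.*

The proof is in Appendix C. In the models used for the lower bound, the incremental ratios have no heavy tail to diagnose or smooth. The difficulty appears only in the look-ahead ratios.

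| | General $k$ | $k=0.5$ | $k=0.7$ |
|---|---|---|---|
| Best scheduled algorithm, up to logarithms | $T^{1/(1-k)}$ | $T^2$ | $T^{10/3}$ |
| Leave-one-out resampling, and best algorithm | $T^{\max(1,\,k/(1-k))}$ | $T$ | $T^{7/3}$ |

*Table 1: Average number of draws per step needed for a fixed small relative error, in the worst case over $\mathcal M_T(k,R)$.*

Any cap on the number of draws at each step is a schedule. Hence, when $k\ge1/2$, an optimal algorithm must be able to spend its entire budget, up to logarithmic factors, on a single step.

### 3.3 Other Sample Size Results

For one step, Chatterjee and Diaconis (2018) characterize the sample size of importance sampling, and Block and Shetty (2026) study normalizing constant estimation under divergence bounds. For $T=1$, Theorem 2 gives the known rate for estimating a mean under a fractional moment bound (Devroye et al., 2016). Our proof of its lower bound adapts their two-point argument.

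For particle filters, $S$ proportional to $T$ is known to suffice under strong mixing (Cérou et al., 2011) and under multiplicative drift conditions (Whiteley et al., 2012). Bérard et al. (2014) derive a lognormal limit in this regime. Marion et al. (2023) give finite-sample bounds using bounded ratios and mixing kernels. The closest assumption to ours that we know of is that of Golowich et al. (2026), who analyze sampling by sequential Monte Carlo under a $\chi^2$ condition like (1), together with a bound on one-step ratios. Theorem 2 uses (1) alone and allows infinite variance.

## 4 Convergence of Leave-One-Out Resampling

The upper bound in Theorem 2 follows from a finite-sample result that holds for every model. For a $p_T$-integrable function $h$, define the $h$-specific quantities
$$
\beta_t^h(\theta)=\mathrm E_g\Big[h(\theta_T)\prod_{u>t}r_u\ \Big|\ \theta_t=\theta\Big],\qquad
\rho_t^h=\frac{Z_{t-1}}{Z_T}r_t\beta_t^h .
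$$

**Theorem 4.** *Let $1<a\le2$, $\gamma=a/(a-1)$, $K=\lceil\gamma\rceil$, and $S\ge K$. Write $R_t(h)=q_t(|\rho_t^h|^a)^{1/a}$. For every $p_T$-integrable $h$, Algorithm 1 satisfies*
$$
\mathrm E\Big[\big|\hat Z(h)/Z_T-p_T(h)\big|^a;\ \text{run completed}\Big]\le\frac{24}{S^{a-1}}\sum_{t=1}^TR_t(h)^a. \tag{2}
$$
*For every $f\ge0$ with $p_T(f)=1$,*
$$
\Pr(\text{run abandoned})\le\frac{192K^2}{S^{a-1}}\sum_{t=1}^TR_t(f)^a+\frac{2^{\gamma+2}S}{n}\sum_{t=1}^TR_t(f)^\gamma. \tag{3}
$$

The function $f$ is a free choice in the analysis and is not used by the algorithm. If $|h|\le1$, then $R_t(h)\le R_t(1)$, so the same sample sizes also serve for the self-normalized estimate $\hat Z(h)/\hat Z$.

The proof, in Appendix A, rests on two observations. First, expectations of products over distinct families factorize, although the families interact. This controls the error. Second, the moment bound prevents a group of families from carrying its share of the smoothing distribution with very little total weight. This keeps $V_t^i$ from being too small, and so controls the cost.

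A suitable choice of $f$ removes the moment assumption altogether.

**Corollary 5.** *For any model and any $0<\varepsilon\le1$, let $D$ satisfy*
$$
P\Big(\sum_{t=1}^T\rho_t(\theta_t)>D\Big)\le\varepsilon/30 .
$$
*There are absolute constants $c_1,c_2$ such that, with $S=\lceil c_1D/\varepsilon^2\rceil$ and $n=\lceil c_2SD\rceil$, Algorithm 1 completes and has $|\hat Z/Z_T-1|\le\varepsilon$ with probability at least $4/5$.*

This is a sequential counterpart of the sufficient condition of Chatterjee and Diaconis (2018), and it uses their truncation argument. It is enough that the number of families be a large multiple of the *sum* of the look-ahead ratios along a typical target path.

## 5 Discussion

For estimating normalizing constants under (1), the results separate two ways to stabilize a particle filter. Transforming the weights of a fixed number of particles cannot improve the worst-case exponent of $T$. Changing the normalization, and letting the population respond, attains the best possible exponent.

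If an exactly unbiased estimate is needed, a run that would be abandoned can instead be resampled to $S$ particles and finished by the standard filter. Every operation is then conditionally unbiased, and the extra cost is at most $ST$ draws.

### 5.1 Other Weight Transformations and Population Controls

Koblents and Míguez (2015) use clipped weights in population Monte Carlo, and Tan et al. (2026) explore Pareto smoothing within sequential Monte Carlo. Our results do not rule out benefits of these methods for filtering at a given time or over short horizons.

Random population sizes are used in branching filters (Crisan et al., 1999), the pruned-enriched Rosenbluth method (Grassberger, 1997), the particle cascade (Paige et al., 2014), and the alive particle filter (Del Moral et al., 2015). The randomized rounding in Algorithm 1 is standard in this literature. Grouping particles by their initial ancestor, and using products over distinct groups, comes from work on variance estimation (Chan and Lai, 2013; Lee and Whiteley, 2018). We use these groups to set the resampling level.

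### 5.2 Limitations

The minimax results concern the worst case, and they exclude algorithms that evaluate transition densities or design new proposals. We do not claim optimal dependence on $R$, and Theorem 3 has a logarithmic gap. Proposition 1 treats PSIS with known tail parameters. We have not studied how large the gain is in typical applications.

## Appendix A. Proofs of Theorem 4 and Corollary 5

We use the inequality of von Bahr and Esseen (1965): if $d_1,\dots,d_m$ are martingale differences and $1\le a\le2$, then
$$
\mathrm E\Big|\sum_jd_j\Big|^a\le2\sum_j\mathrm E|d_j|^a. \tag{4}
$$
We also use $\mathrm E|X-\mathrm EX|^a\le4\,\mathrm E|X|^a$.

Let $Q_t\varphi=g_t(r_t\varphi)$, so that $\beta^h_{t-1}=Q_t\beta^h_t$. For $t<T$, put $\psi_t^h=Z_t\beta_t^h/Z_T=g_{t+1}\rho^h_{t+1}$. By Jensen's inequality,
$$
p_t(|\psi_t^h|^a)\le R_{t+1}(h)^a. \tag{5}
$$

### A.1 Factorization over Families

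Let $\mu_t^i=\sum w\,\delta_\theta$ be the weighted measure of family $i$ after the move at time $t$, and let $\nu_t^i$ be its measure after resampling. Set $\mu_0^i=\nu_0^i=\delta_{\theta_0}$ and $V_0^i=1$.

We analyze an extended process that is never abandoned. It has no budget. If fewer than two families have positive weight at some time $t<T$, it switches permanently to exact propagation: $\nu_u^i=\mu_u^i$ and $\mu_{u+1}^i=\nu_u^iQ_{u+1}$ for $u\ge t$. A completed run of Algorithm 1 coincides with this process.

Given the past of all families, each move and each resampling step acts independently on the families. Moreover,
$$
\mathrm E[\mu_t^i(\varphi)\mid\text{past}]=\nu_{t-1}^i(Q_t\varphi),\qquad
\mathrm E[\nu_t^i(\varphi)\mid\text{past}]=\mu_t^i(\varphi). \tag{6}
$$
These statements hold both before and after the switch.

**Lemma 6.** *For any set $I$ of families and nonnegative functions $\varphi_i$,*
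$$
\mathrm E\prod_{i\in I}\mu_t^i(\varphi_i)=\prod_{i\in I}Z_tp_t(\varphi_i).
$$
*Consequently, for $\varphi\ge0$,*
$$
\mathrm E\big[(V_t^i)^{a-1}\mu_t^i(\varphi)\big]\le Z_t^a\,p_t(\varphi). \tag{7}
$$

*Proof.* Conditional independence and (6) give $\mathrm E\prod_i\mu_t^i(\varphi_i)=\mathrm E\prod_i\mu_{t-1}^i(Q_t\varphi_i)$. Iterating down to time $0$ proves the identity.

For (7), we may assume $0<p_t(\varphi)<\infty$. Put $Y=\mu_t^i(\varphi)$. Since $V_t^i$ is an average over the other families, the identity gives $\mathrm E[V_t^iY]=Z_t\,\mathrm EY$. Apply Jensen's inequality to the concave function $v^{a-1}$, under the probability measure with density $Y/\mathrm EY$. ∎

### A.2 The Error

For a nonempty set $I$ of families, consider the sequence
$$
\sum_{i\in I}\nu_0^i(\beta_0^h),\quad\sum_{i\in I}\mu_1^i(\beta_1^h),\quad\sum_{i\in I}\nu_1^i(\beta_1^h),\quad\dots,\quad\sum_{i\in I}\mu_T^i(h),
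$$
divided by $|I|Z_T$. By (6) it is a martingale starting at $p_T(h)$. Call its final value $M_I(h)$.

**Lemma 7.** $\displaystyle\ \mathrm E|M_I(h)-p_T(h)|^a\le24\,|I|^{1-a}\sum_{t=1}^TR_t(h)^a.$

*Proof.* Before the switch, each increment is a finite sum of conditionally independent centered terms, one for each particle. After the switch, the increments vanish. Apply (4) across the increments, and then conditionally across the particles. This bounds the left side by $4(|I|Z_T)^{-a}$ times the expected sum of the $a$th absolute powers of the unnormalized terms.

Before the move at time $t$, every particle of family $i$ has weight $V^i_{t-1}$. The conditional moments of this family's terms sum to at most
$$
4\,(V_{t-1}^i)^{a-1}\,\nu_{t-1}^i\big(g_t(|r_t\beta_t^h|^a)\big).
$$
The value $V_{t-1}^i$ is known before resampling. By (6) and (7), the expectation is therefore at most
$$
4Z_{t-1}^a\,q_t(|r_t\beta_t^h|^a)=4Z_T^aR_t(h)^a .
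$$

In resampling at time $t<T$, a particle with $x=w/V_t^i$ gets $N$ copies and contributes $(N-x)V_t^i\beta_t^h(\theta)$. If $y$ is the fractional part of $x$, then
$$
\mathrm E|N-x|^a\le\mathrm E|N-x|=2y(1-y)\le2x .
$$
The family's conditional moments thus sum to at most $2(V_t^i)^{a-1}\mu_t^i(|\beta_t^h|^a)$. By (7) and (5), the expectation is at most $2Z_T^aR_{t+1}(h)^a$.

Summing over times and families gives the constant $4(4+2)=24$. ∎

Taking $I$ to be the set of all families proves (2).

### A.3 The Cost

We may assume that all $R_t(f)$ are finite. Partition the families into fixed groups $I_1,\dots,I_K$, each of size at least $S/(2K)$. Write
$$
\lambda_t^l=\frac1{|I_l|Z_t}\sum_{i\in I_l}\mu_t^i,\qquad\psi_t=\psi_t^f .
$$
Then $\lambda_t^l(\psi_t)$ is a term of the martingale in Section A.2, with $I=I_l$ and $h=f$. That martingale starts at $1$.

Let $E_t$ be the event that $\lambda_t^l(\psi_t)\ge1/2$ for every $l$, and let $E=\bigcap_{1\le t<T}E_t$. Doob's maximal inequality and Lemma 7 give
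$$
\Pr(E^c)\le K\cdot2^a\cdot24\Big(\frac S{2K}\Big)^{1-a}\sum_tR_t(f)^a\le\frac{192K^2}{S^{a-1}}\sum_tR_t(f)^a. \tag{8}
$$
On $E$, every group has positive weight at every time $t<T$. Since $K\ge2$, the switch never occurs on this event.

On $E_t$, Hölder's inequality gives
$$
2^{-a}\le\lambda_t^l(\psi_t)^a\le\lambda_t^l(1)^{a-1}\lambda_t^l(\psi_t^a).
$$
For $i\in I_j$, the inequality between arithmetic and geometric means gives
$$
V_t^i\ge\frac{Z_t}{2K}\sum_{l\ne j}\lambda_t^l(1)\ge\frac{Z_t}4\prod_{l\ne j}\lambda_t^l(1)^{1/(K-1)}.
$$
Let $\kappa=1/((K-1)(a-1))$. The choice of $K$ ensures that $\kappa\le1$. Combining the last two displays, on $E_t$,
$$
\frac{W_t^i}{V_t^i}\le2^{\gamma+2}\,\frac{W_t^i}{Z_t}\Big(\prod_{l\ne j}\lambda_t^l(\psi_t^a)\Big)^{\kappa}. \tag{9}
$$

Expand the product over groups into products over distinct families. Lemma 6 then yields
$$
\mathrm E\Big[\frac{W_t^i}{Z_t}\prod_{l\ne j}\lambda_t^l(\psi_t^a)\Big]=p_t(\psi_t^a)^{K-1}.
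$$
Apply Jensen's inequality under the probability measure with density $W_t^i/Z_t$, and then (5). The right side of (9) has expectation at most
$$
2^{\gamma+2}p_t(\psi_t^a)^{1/(a-1)}\le2^{\gamma+2}R_{t+1}(f)^\gamma .
$$

Let $N_t$ be the number of draws at time $t$, taken to be zero after the switch. Before the switch, the conditional mean of $N_{t+1}$ is $\sum_iW_t^i/V_t^i$. The event $E_t$ is determined before resampling, so
$$
\mathrm E[N_{t+1};E]\le\mathrm E[N_{t+1};E_t]\le2^{\gamma+2}S\,R_{t+1}(f)^\gamma .
$$
The corresponding bound holds for $N_1=S$, because $R_1(f)\ge q_1(\rho_1^f)=1$. A run is abandoned only if $E$ fails, or if $E$ holds and $\sum_tN_t>n$. Markov's inequality and (8) prove (3). ∎

### A.4 Proof of Corollary 5

Let the states record the whole path. This changes neither the algorithm nor the $\rho_t$. Let $B=\{\sum_t\rho_t\le D\}$ and take $a=2$. Since $\rho_t^{1_B}=\rho_tP(B\mid\theta_t)$,
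$$
\sum_tR_t(1_B)^2=\sum_t\mathrm E_P\big[\rho_tP(B\mid\theta_t)^2\big]\le\mathrm E_P\Big[1_B\sum_t\rho_t\Big]\le D .
$$
In particular, $D\ge P(B)^2\ge1/2$. There are three ways to fail.

- The run is abandoned. By (3) with $f=1_B/P(B)$, this has probability at most $1536D/S+32SD/n$.
- It completes with $|\hat Z(1_B)/Z_T-P(B)|>\varepsilon/2$. By (2), this has probability at most $96D/(S\varepsilon^2)$.
- It completes with $\hat Z(1_{B^c})/Z_T>\varepsilon/2$. By Lemma 6 and Markov's inequality, this has probability at most $1/15$.

Otherwise $|\hat Z/Z_T-1|\le\varepsilon$. With $c_1=30\,000$ and $c_2=500$, the three bounds sum to less than $1/5$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper Bound

Take $a=\min(2,1/k)$. Then $a/(a-1)=\gamma$, and (1) gives $R_t(1)\le R$.

Given a total budget $n$, run Algorithm 1 for $j=1,2,\dots$ with $S^{(j)}=\lfloor n/(4^jT)\rfloor$ families and budget $n/2^j$, as long as $S^{(j)}\ge2$. Return the estimate from the first completed run, or $0$ if there is none. This uses at most $n$ draws.

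Choose $j_0=j_0(k,R)$ with $4(2R)^\gamma2^{-j_0}\le1/10$. The procedure can fail only if run $j_0$ is abandoned, or if some run $j\le j_0$ completes with error above $\varepsilon$. Provided $S^{(j_0)}\ge K$, Theorem 4 with $h=f=1$ bounds the failure probability by
$$
\frac1{10}+\big(192K^2+24j_0\varepsilon^{-a}\big)\frac{R^aT}{(S^{(j_0)})^{a-1}} .
$$
We have $(\gamma-1)(a-1)=1$ and $\gamma(a-1)=a$. The bound is therefore at most $1/5$ once $n\ge C(T/\varepsilon)^\gamma$, for a suitable $C=C(k,R)$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ independent repetitions fails with probability at most $\delta$.

### B.2 Lower Bound

Let the states be independent Bernoulli variables, with the same ratio function $r$ at every time. Then $Z_T=(\mathrm Er)^T$ and $\rho_t=r/\mathrm Er$. Put $\Delta=4\varepsilon/T$. We use two pairs of models. In each pair, $\mathrm Er$ differs by the factor $1+\Delta$.

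*First pair.* Let $\pi=(\Delta/(R-1))^{1/(1-k)}$, $r(0)=1$, and $r(1)=1+\Delta/\pi$. The success probabilities are $0$ and $\pi$. Both models satisfy (1), because $\mathrm Er\ge1$ and $\|r\|_{1/k}\le1+\Delta\pi^{k-1}=R$. For small $\varepsilon_0$ we have $\pi\le1/2$. The Kullback–Leibler divergence of one draw under the first model from one under the second is then $-\log(1-\pi)\le2\pi$.

*Second pair.* Let $r(0)=1$ and $r(1)=R$. The success probabilities are $1/2$ and $1/2+\xi$, where $\xi=\Delta(R+1)/(2(R-1))$. Here $\rho_t\le R$. For small $\varepsilon_0$ we have $\xi\le1/4$, and the divergence is $-\frac12\log(1-4\xi^2)\le4\xi^2$.

In each pair, the two values of $Z_T$ differ by a factor of at least $1+4\varepsilon$. This exceeds $(1+\varepsilon)/(1-\varepsilon)$ when $\varepsilon<1/2$. An accurate algorithm therefore gives a test between the two models, with both error probabilities at most $\delta$.

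If one draw has divergence $d$, the chain rule bounds the divergence of $n$ adaptive draws by $nd$. By the inequality of Bretagnolle and Huber (1979), the error probabilities of any test then sum to at least $e^{-nd}/2$. Hence $n\ge\log(1/(4\delta))/d$. The two pairs give the exponents $1/(1-k)$ and $2$, respectively. ∎

## Appendix C. Proof of Theorem 3

Throughout this appendix, $\alpha=1/k$.

### C.1 The Standard Filter

Let $\hat Z_t$ be the standard estimate at time $t$. Let
$$
\mu_t=\frac{\hat Z_{t-1}}S\sum_{s=1}^Sr_t(\theta_t^s)\,\delta_{\theta_t^s},\qquad\mu_0=\delta_{\theta_0}.
$$
If $\hat Z_{t-1}=0$, all later measures are zero. Define
$$
\hat q_t=\mu_{t-1}g_t/Z_{t-1},\qquad X_t=\hat q_t(1),\qquad Y_t=\hat q_t(\rho_t^\alpha).
$$
Given the past, the $\theta_t^s$ are independent with distribution $\hat q_t/X_t$. By induction, $\mathrm E\hat q_t=q_t$, so $\mathrm EX_t=1$ and $\mathrm EY_t\le R^\alpha$.

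The sequence $M_t=\mu_t(\beta_t)/Z_T=X_tS^{-1}\sum_s\rho_t(\theta_t^s)$ is a nonnegative martingale. It satisfies $M_0=1$, $M_T=\hat Z_T/Z_T$, and $\hat q_t(\rho_t)=M_{t-1}$. With $a=\min(2,\alpha)$, inequality (4) gives
$$
\mathrm E\big[|M_t-M_{t-1}|^a\mid\text{past}\big]\le8S^{1-a}X_t^{a-1}\hat q_t(\rho_t^a).
$$

Let $H_t$ be the event
$$
\sum_{u\le t}X_u\le20T,\qquad\sum_{u\le t}Y_u\le20R^\alpha T,\qquad\max_{u<t}M_u\le20 .
$$
These events decrease in $t$, and $H_t$ is determined before the draws at time $t$. The inequalities of Markov and Doob give $\Pr(H_T^c)\le3/20$.

If $\alpha\le2$, then $\sum_t1_{H_t}X_t^{a-1}\hat q_t(\rho_t^a)\le(20RT)^a$. If $\alpha>2$, Hölder's inequality gives
$$
\hat q_t(\rho_t^2)\le M_{t-1}^{(\alpha-2)/(\alpha-1)}Y_t^{1/(\alpha-1)},
$$
so the same sum is at most $CT^{1+1/(\alpha-1)}$. In both cases it is at most $C\,T^{(a-1)/(1-k)}$.

Apply (4) to $\sum_t1_{H_t}(M_t-M_{t-1})$, which equals $M_T-1$ on $H_T$. We obtain
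$$
\Pr(|M_T-1|>\varepsilon)\le\frac3{20}+\frac C{\varepsilon^a}\Big(\frac{T^{1/(1-k)}}S\Big)^{a-1}.
$$
Taking $S$ to be a large multiple of $T^{1/(1-k)}$ proves the upper bound.

### C.2 Models for the Lower Bound

For an integer $b$, set
$$
m=2^b,\qquad J=b+1,\qquad\ell=\lceil b/(1-k)\rceil,\qquad\pi=2^{-\ell}.
$$
Take the largest $b$ with $1+m(J\ell+b+1)+b\le T$. For large $T$,
$$
m\ge cT/\log^2T,\qquad\tfrac12m^{-1/(1-k)}\le\pi\le m^{-1/(1-k)}\le1/m. \tag{10}
$$

The four states are neutral $\mathsf N$, background $\mathsf B$, active $\mathsf A$, and discarded $\mathsf X$. The ratio is always $1$ at $\mathsf N$ and $\mathsf B$, and $1/2$ at $\mathsf X$. At time $1$, the state is $\mathsf B$ with probability $\eta$ and $\mathsf N$ otherwise, where $\eta\le1/8$ will be chosen below.

Then come $m$ blocks, followed by at least $b$ steps without transitions. States change only as described here. Each block has three parts.

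1. There are $J$ rounds of $\ell$ steps, during which the ratio at $\mathsf A$ is $2$. The first step of each round is a *trial*. In the first trial, $\mathsf B$ becomes $\mathsf A$ with probability $\pi$ and otherwise stays. In each later trial, $\mathsf A$ stays with probability $\pi$ and otherwise becomes $\mathsf X$.
2. There are $b$ steps during which the ratio at $\mathsf A$ is $1/2$.
3. In one final step, $\mathsf A$ becomes $\mathsf B$ if the block belongs to a set $\Lambda$, and becomes $\mathsf X$ otherwise.

This defines a model for each $\Lambda\subseteq\{1,\dots,m\}$.

*Masses.* By mass we mean probability multiplied by the accumulated ratios. Start a block with unit mass at $\mathsf B$. The mass at $\mathsf A$ never exceeds $1$. It equals $1$ after each round and $1/m$ after part 2. The block therefore multiplies the mass at $\mathsf B$ by $1-\pi+1/m$ if it belongs to $\Lambda$, and by $1-\pi$ otherwise.

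Starting from unit mass at $\mathsf B$ at any time, the masses at $\mathsf B$ and $\mathsf A$ thus never exceed $e$. The same holds for $\mathsf X$, whose new mass is at most half the sum of the previous masses at $\mathsf X$ and $\mathsf A$. Hence
$$
\beta_t(\mathsf B)\le9,\qquad\beta_t(\mathsf X)\le1,\qquad\beta_t(\mathsf N)=1,\qquad1-\eta\le Z_t\le1+8\eta .
$$

*Condition (1).* Consider a time $t$ in part 1 or 2 of a block. Let $x\in[\pi,1]$ be the mass at $\mathsf A$ just before multiplication by $r_t$, per unit of mass at $\mathsf B$ at the start of the block. At the end of the block, this mass has produced at most $1/m$ at $\mathsf B$ and at most $1$ at $\mathsf X$. The latter is then halved at least $b$ times. Therefore
$$
x\,r_t(\mathsf A)\beta_t(\mathsf A)\le9/m+1/m=10/m .
$$
By (10) and $(\alpha-1)/(1-k)=\alpha$, the contribution of $\mathsf A$ to $Z_{t-1}q_t((r_t\beta_t)^\alpha)$ is at most
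$$
\eta e\,x\Big(\frac{10}{mx}\Big)^\alpha\le\eta e\,10^\alpha m^{-\alpha}\pi^{1-\alpha}\le2\eta\,20^\alpha .
$$
At all other times $\mathsf A$ has no mass. The state $\mathsf N$ contributes at most $1$, and $\mathsf B$ and $\mathsf X$ together contribute at most $9^{\alpha+1}\eta$. Thus, for every $t$,
$$
q_t(\rho_t^\alpha)\le\frac{(1+8\eta)^{\alpha-1}}{(1-\eta)^\alpha}\big(1+9^{\alpha+1}\eta+2\eta\,20^\alpha\big).
$$
Choose $\eta=\eta(k,R)$ so that the right side is at most $R^\alpha$. All these models then belong to $\mathcal M_T(k,R)$.

*Separation.* Suppose $|\Lambda|\ge m/2$. The final mass at $\mathsf B$ exceeds its value in the model with $\Lambda=\emptyset$ by at least
$$
\eta(1-\pi)^m|\Lambda|/m\ge\eta/8 .
$$
In either model, the final mass at $\mathsf X$ is at most $\eta e/m$, which is below $\eta/16$ for large $T$. The two normalizing constants therefore differ by at least $\eta/16$, and both are at most $2$. For $\varepsilon<\eta/64$, no number is within relative error $\varepsilon$ of both.

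### C.3 A Short Schedule Cannot Distinguish the Models

Suppose that a scheduled algorithm has cost $n\le mJ/(4\pi)$. Let $n_j$ be the sum of $S_t$ over the $J$ trial times of block $j$, and set
$$
\Lambda=\{j:n_j\le2n/m\}.
$$
Then $|\Lambda|\ge m/2$.

Run the algorithm on the models $\Lambda$ and $\emptyset$ with the same internal randomness. In both runs, generate the $i$th draw from $g_t$ using the same uniform variable $U_{t,i}$, with these variables independent. A trial produces $\mathsf A$ only if $U_{t,i}<\pi$.

The runs can differ only if the algorithm obtains the state $\mathsf A$ after the last trial of some block $j\in\Lambda$. This requires $\min_{i\le S_t}U_{t,i}<\pi$ at each of the $J$ trial times of that block. By independence and the inequality between arithmetic and geometric means, this event has probability at most
$$
\prod_{t\text{ a trial of block }j}\pi S_t\le\Big(\frac{\pi n_j}J\Big)^J\le2^{-J}=\frac1{2m}.
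$$
The two runs therefore return the same estimate with probability at least $1/2$. Whenever they do, at least one of them fails, so the failure probabilities cannot both be at most $1/5$.

An accurate scheduled algorithm must thus have $n>mJ/(4\pi)\ge m^{1+1/(1-k)}/4$. Together with (10), this proves the lower bound. ∎

## Appendix D. Proof of Proposition 1

Given $u$, the $M$ largest raw ratios have expected sum
$$
\frac{uM}{1-k}=uM^k\int_0^Mx^{-k}\,dx .
$$
Their smoothed sum is at most $uM^k\sum_{j=1}^M(j-\frac12)^{-k}$. By convexity, $(j-\frac12)^{-k}\le\int_{j-1}^jx^{-k}dx$. For $j=1$, the difference is $d_k=1/(1-k)-2^k>0$. Smoothing thus lowers the expected sum by at least $d_kM^k\,\mathrm Eu$.

The variable $u^{-1/k}$ is a uniform order statistic with mean $(M+1)/(S+1)\le2M/S$. Jensen's inequality gives $\mathrm Eu\ge(S/(2M))^k$. The expected sum of all raw ratios is $S/(1-k)$, so the relative loss at each step is at least
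$$
(1-k)d_k2^{-k}S^{k-1}=(2^{-k}-1+k)S^{k-1}.
$$
The steps are independent, which proves the displayed bound. If $b<1/(1-k)$, Markov's inequality gives convergence to $0$.

For the raw ratios, the lower bound on $b$ lets us choose $a\in(1,2]$ with $a<1/k$ and $b(a-1)>1$. The standard estimate divided by $Z_T$ is a product of independent factors $F_t$ with mean $1$. By (4), $\mathrm E|F_t-1|^a\le CS^{1-a}$. Stop the martingale of partial products when it first exceeds $2$, and apply (4) again. For $0<\varepsilon<1$, this gives
$$
\Pr(|\hat Z_T/Z_T-1|>\varepsilon)\le C\varepsilon^{-a}TS^{1-a}\to0.\qquad∎
$$
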